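# Optimal Multidimensional Blockchain Fees for (Essentially) Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Angeris, Diamandis, and Moallemi showed that simple updates of multidimensional blockchain fees have regret $O(\sqrt T)$ over $T$ blocks, and that this order is optimal for one network loss, the hard target. We find the optimal regret for every convex loss and every compact convex set of prices, provided that the network's desired usage stays a fixed fraction away from empty and full blocks. The answer is given by a modulus of smoothness of the loss. A rule that does not know $T$ is optimal up to a constant factor at most horizons, and up to $O(\log\log T)$ at every horizon. These factors do not depend on the number of resources or on the price bound, and no estimate in terms of the modulus can remove the $\log\log T$. In particular, $\sqrt T$ is the right order exactly when the loss has a kink at the allowed prices, and logarithmic regret is possible exactly when its conjugate is strongly convex there.

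## 1 Introduction

A blockchain sells several scarce resources, such as computation, storage, and data. It must announce their prices before it sees the next block. The prices are computed from past usage by a rule written into the protocol, while the demand may be controlled by an adversary.

**The network's loss.** In the framework of [DECA23], the designer expresses the cost of resource usage through a convex loss, and prices are dual variables of the resulting allocation problem. The simplest loss is a hard target: usage up to the target is free, and more is forbidden. A designer may instead let the penalty grow gradually, or let it couple several resources.

**Optimality.** Angeris, Diamandis, and Moallemi [ADM24] judge a rule by its regret, in the dual objective, against the best fixed prices. They prove an $O(\sqrt T)$ bound for gradient and multiplicative updates under any loss. Their $\Omega(\sqrt T)$ lower bound is for the hard target only. They also note that logarithmic regret is possible if the conjugate of the loss is strongly convex. This leaves open the optimal regret for a general loss.

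**This paper.** We give upper and lower bounds for each individual loss and price set. The upper bound is never worse than a constant times the gradient bound of [ADM24], and it is $o(\sqrt T)$ whenever any rule achieves $o(\sqrt T)$. The rule posts the slope of a smoothed loss at the average past usage. The main step is the converse: low regret forces the loss to have a good smoothing, with constants independent of the dimension. Unlike the upper bound of [ADM24], our results concern a loss that is the same in every block.

### 1.1 Related work

**Blockchain resource pricing.** We keep the model and benchmark of [ADM24]. Babaioff and Nisan [BN25] and Ben Eliezer and Nisan [BEN25] study a different question, the welfare of patient users relative to an offline schedule. Our results are not comparable with theirs.

**Minimax regret.** The closest work is that of Abernethy, Agarwal, Bartlett, and Rakhlin [AABR09]. They express minimax regret as a gap in Jensen's inequality, and show that curvature gives $O(\log T)$ while nondifferentiability gives $\Omega(\sqrt T)$. Our lower bound starts from their expression.

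Sharp rates are also known for linear and quadratic games [ABRT08] and, through martingale type, for classes of uniformly convex functions [ST10]. For linear games, which include the hard target, sequential Rademacher complexity [RST10] and suitable regularizers [SST11, GSJ24] give the optimal regret on general sets. Per-coordinate step sizes suffice on boxes and related sets [SM10, LD19]. Work on proper scoring rules gives $O(\sqrt T)$ for all bounded rules and $O(\log T)$ for regular subclasses [KLST23, LSS24]. We know of no earlier bounds that nearly match for each individual loss.

**Smoothing.** Playing the gradient of a smoothed potential is a standard method [ALST14]. Building smooth functions from martingales goes back to Pisier [Pis75]. The relation between moduli and smooth approximants is classical in approximation theory [DL93].

## 2 Problem set up

### 2.1 The block building problem

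**Transactions and resources.** There are $m$ resources, with block limits $b>0$. We choose units so that $b=\mathbf 1$, and write $Y=[0,1]^m$. Block $t$ comes with a vector $q_t$ of utilities, a nonnegative matrix $A_t$ of resource demands, and a nonempty set $S_t$ of allowable $0$–$1$ selections. Every $x\in S_t$ satisfies $A_tx\in Y$.

At prices $p_t$, the builder chooses $x_t\in S_t$ to maximize $(q_t-A_t^Tp_t)^Tx$. The network observes the usage $y_t=A_tx_t$. We write $\bar y_t$ for the average of $y_1,\dots,y_t$, and set $\bar y_0=0$.

**The dual function.** The loss $\ell$ is proper, convex, lower semicontinuous, and infinite outside $Y$. Its conjugate $\ell^*(p)=\sup_y(p^Ty-\ell(y))$ is therefore finite everywhere. The dual function of block $t$ is
$$
f_t(p)=\ell^*(p)+\max_{x\in S_t}\,(q_t-A_t^Tp)^Tx. \tag{1}
$$

**Regret.** Prices lie in a nonempty compact convex set $P$, such as $[0,M]^m$. We call the pair $(\ell,P)$ a *market*. The regret of a rule is
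$$
R=\sum_{t=1}^T f_t(p_t)-\min_{p\in P}\sum_{t=1}^T f_t(p).
$$
Let $V_T$ be the infimum, over rules with prices in $P$, of the worst expected regret over sequences of $T$ blocks. These rules may be randomized, and may know $T$ and all the data of earlier blocks.

### 2.2 The effective loss

Only slopes in $P$ matter, so we define the *effective loss*
$$
L(z)=\max_{p\in P}\,\big(p^Tz-\ell^*(p)\big),\qquad z\in\mathbf R^m. \tag{2}
$$
This function is convex and Lipschitz. Its conjugate equals $\ell^*$ on $P$ and is infinite elsewhere. For the hard target $b^\star$ and $P=[0,M]^m$, we have $L(z)=M\sum_i(z_i-b_i^\star)_+$. The market is *separable* if $L$ is a sum of functions of single coordinates.

**Headroom.** For $0<\theta\le 1/2$, let $Y_\theta=[\theta,1-\theta]^m$. The market has *headroom* $\theta$ if, for every $p\in P$, some maximizer of $p^Ty-\ell(y)$ lies in $Y_\theta$. For the hard target with nonnegative prices, it suffices that $b^\star\in Y_\theta$. The lower bound of [ADM24] depends on the same margin.

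Under headroom, every $z\in\mathbf R^m$ has a partner $z'\in Y_\theta$ with $L(z')=\ell(z')$ and
$$
L(z+v)-L(z)\le L(z'+v)-L(z')\qquad\text{for all }v. \tag{3}
$$
To see this, let $\sigma(v)=\max_{p\in P}p^Tv$. Restricting $\ell$ to $Y_\theta$ does not change $\ell^*$ on $P$. The conjugate of a sum of a finite convex function and a proper convex function is the infimal convolution of their conjugates, and the infimum is attained [Roc70, Thm. 16.4]. Hence
$$
L(z)=\min_{y\in Y_\theta}\big(\ell(y)+\sigma(z-y)\big).
$$
Let $z'$ be a minimizer. By (2), $L(z')\le\ell(z')$ and $L(z+v)\le L(z'+v)+\sigma(z-z')$. Taking $v=0$ gives $L(z')=\ell(z')$. Subtracting $L(z)=L(z')+\sigma(z-z')$ then gives (3).

### 2.3 The modulus

**Second differences.** For a function $F$, write
$$
\delta_vF(z)=\tfrac12\big(F(z+v)+F(z-v)\big)-F(z).
$$
Expanding both sides shows that, for every integer $r\ge1$,
$$
\delta_{rv}F(z)=\sum_{|i|<r}(r-|i|)\,\delta_vF(z+iv). \tag{4}
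$$
The weights in this sum add up to $r^2$.

For finite convex $F$, define $Q_hF(z)=F(z)+\max_{\|v\|_\infty\le h}\delta_vF(z)$. The operator $Q_h$ is monotone and sublinear, commutes with adding constants, and preserves convexity. Also $Q_hF\ge F$. By backward induction,
$$
Q_h^nF(z)=\max\ \mathbf E\,F\Big(z+\sum_{t=1}^n\varepsilon_tv_t\Big). \tag{5}
$$
Here the $\varepsilon_t$ are independent fair signs, and the maximum is over vectors $v_t$ that depend on the earlier signs and satisfy $\|v_t\|_\infty\le h$.

**Definition.** We set
$$
\omega(n,h)=\sup_z\,(Q_h^nL-L)(z),\qquad \omega(n)=\omega(n,1/n),\qquad \rho(h)=\omega(1,h).
$$
Thus the *modulus* $\omega(n)$ is the largest expected increase in the loss caused by averaging $n$ blocks of mean-zero noise. The function $\rho$ is the classical second-order modulus of $L$. By (4), $\rho(rh)\le r^2\rho(h)$. Under headroom, (3) lets us restrict all these suprema to $z\in Y_\theta$.

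**Smoothings.** A convex function $G$ is an *$\alpha$-smoothing at $(n,h)$* if
$$
L\le G\le L+\alpha,\qquad Q_hG\le G+\alpha/n. \tag{6}
$$
The average
$$
G=\frac1n\sum_{j=0}^{n-1}Q_h^jL \tag{7}
$$
is such a smoothing with $\alpha=\omega(n,h)$. Indeed, each term lies between $L$ and $L+\alpha$, and sublinearity gives $Q_hG\le G+(Q_h^nL-L)/n$.

Conversely, suppose $G$ satisfies (6). By (4), $Q_{rh}G\le G+r^2\alpha/n$. Therefore $Q_{rh}^nL\le Q^n_{rh}G\le G+r^2\alpha$, and
$$
\omega(n,rh)\le(1+r^2)\,\alpha. \tag{8}
$$

## 3 Bounding the gap

**Linearization.** The selection $x_t$ is optimal in (1) at $p_t$ and feasible at every other price. It follows that
$$
R\le\hat R:=\sum_{t=1}^T\big(\ell^*(p_t)-p_t^Ty_t\big)+TL(\bar y_T). \tag{9}
$$
We keep $\ell^*$ exact in this step, since its curvature is what allows lower regret.

**Results.** Write $N=\lfloor\log_2T\rfloor$ and
$$
H_k=2^k\omega(2^k),\qquad \overline H_N=\sum_{k=0}^NH_k,\qquad \underline H_N=\max_{0\le k\le N}(N-k+1)H_k.
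$$
Our main theorem has four parts. The first three hold for every $m$ and every market.

**(a)** There is a deterministic rule, not depending on $T$, such that $R\le\hat R\le 6\overline H_N$ for every $T$ and every sequence of blocks, even one chosen adaptively.

**(b)** If the market has headroom $\theta$, then for every $T$,
$$
V_T\ge\frac{\theta^2}{150}\,\underline H_N.
$$

**(c)** For every $N$, we have $\overline H_N\le(1+\log(N+1))\,\underline H_N$. Moreover, for any $0<\epsilon\le1$ and $N_0\ge1$, all but at most $\epsilon N_0$ of the values $N\in\{0,\dots,N_0-1\}$ satisfy $\overline H_N\le(4/\epsilon)\,\underline H_N$.

**(d)** For arbitrarily large $T$, there are two markets with headroom $1/4$ whose moduli agree up to an absolute factor. One has $V_T=\Theta(\overline H_N)$, the other has $V_T=\Theta(\underline H_N)$, and the ratio of the two values is $\Theta(\log\log T)$.

The rule in (a) is therefore within $O(\theta^{-2}\log\log T)$ of optimal at every horizon. It is within $O(\theta^{-2}/\epsilon)$ of optimal outside an $\epsilon$ fraction of the dyadic ranges of horizons. We prove (a) in this section, (b) in §4, (c) in appendix A, and (d) in appendix B.

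### 3.1 Choice functions and updates

For each $n=1,2,4,\dots$, choose an $\alpha_n$-smoothing $G_n$ at $(n,1/n)$. It plays the role of the choice function in [ADM24]. The rule posts
$$
p_t\in\partial G_n(\bar y_{t-1})\qquad\text{for } n\le t<2n. \tag{10}
$$
It needs to store only the block height and the total past usage.

### 3.2 Constructing general regret bounds

We show that (10) posts prices in $P$ and satisfies
$$
\hat R\le6\sum_{k=0}^N2^k\alpha_{2^k}. \tag{11}
$$

**One block.** Fix $n\le t<2n$, and let $z=\bar y_{t-1}$ and $v=(y_t-z)/t$. Then $\bar y_t=z+v$ and $\|v\|_\infty\le1/n$. The subgradient inequality at $z-v$, together with (6), gives
$$
G_n(z+v)\le G_n(z)+p_t^Tv+2\alpha_n/n.
$$
Since $L\ge G_n-\alpha_n$, we also have
$$
L^*(p_t)\le p_t^Tz-G_n(z)+\alpha_n.
$$
In particular $L^*(p_t)$ is finite, so $p_t\in P$ and $L^*(p_t)=\ell^*(p_t)$. Combining the two inequalities and using $t<2n$,
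$$
\ell^*(p_t)-p_t^Ty_t\le(t-1)G_n(\bar y_{t-1})-tG_n(\bar y_t)+5\alpha_n.
$$

**Summing.** Add this inequality over $n\le t\le t'$, where $t'=\min\{2n-1,T\}$. By (6), the total is at most
$$
(n-1)L(\bar y_{n-1})-t'L(\bar y_{t'})+6n\alpha_n.
$$
These expressions telescope over $n=1,2,\dots,2^N$, which proves (11).

### 3.3 Regret bounds for updates

**The optimal choice function.** Taking $G_n$ from (7) gives $\alpha_n=\omega(n)$, and proves (a).

To compare with [ADM24], suppose that, in the original units, $\|p\|_2\le M$ on $P$ and $\|b\|_2=B$. Then $L$ is $M$-Lipschitz, and (5) gives $\omega(n)\le MB/\sqrt n$. Hence $R\le21MB\sqrt T$, which recovers their gradient bound up to a constant.

**The secant rule.** The function (7) may be hard to compute when $m$ is large. A simpler choice is $G_n(z)=\mathbf E\,L(z+hU)$, where $h=n^{-1/2}$ and $U$ is uniform on $[-1,1]^m$. For a separable market, the rule is then
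$$
(p_t)_i=\frac{L_i\big((\bar y_{t-1})_i+h\big)-L_i\big((\bar y_{t-1})_i-h\big)}{2h}. \tag{12}
$$
We claim that this $G_n$ is a smoothing with $\alpha_n=\frac32m^2\rho(h)$, and with $\alpha_n=\frac32\rho(h)$ in the separable case.

By symmetry of $U$, we have $L\le G_n\le L+\rho(h)$. Along a coordinate line, $G_n$ is an average of functions $g(s)=\frac1{2h}\int_{s-h}^{s+h}l$, where $l$ is the restriction of $L$ to a parallel line. By convexity, almost everywhere,
$$
g''(s)=\frac{l'(s+h)-l'(s-h)}{2h}\le\frac{\delta_hl(s-h)+\delta_hl(s)+\delta_hl(s+h)}{h^2}\le\frac{3\rho(h)}{h^2}.
$$
So, for $\|v\|_\infty\le1/n$,
$$
\delta_vG_n\le\frac1m\sum_i\delta_{mv_ie_i}G_n\le\frac{3m^2\rho(h)}{2n}.
$$
In the separable case, both $\rho$ and $\delta_vG_n$ are sums over the coordinates, so we add the bounds for $m=1$. This proves the claim.

**Computing the modulus.** We now have
$$
\tfrac14\rho(n^{-1/2})\le\omega(n)\le3m^2\rho(n^{-1/2}), \tag{13}
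$$
and the factor $m^2$ can be dropped for separable markets. The upper bound is (8) with $r=1$.

For the lower bound, take a constant $v_t$ in (5), and let $Z=\sum_t\varepsilon_t$. Hölder's inequality and $\mathbf EZ^4\le3n^2$ give $\mathbf E|Z|\ge\sqrt n/2$. The map $s\mapsto\delta_{sv}L(z)$ is convex and nondecreasing for $s\ge0$, so $\omega(n)\ge\rho(n^{-1/2}/2)\ge\rho(n^{-1/2})/4$.

In particular, for every separable market the secant rule satisfies (a) with $36$ in place of $6$.

### 3.4 A stochastic model

Suppose the blocks are i.i.d., with integrable utilities.

**Welfare.** Define the welfare of a sequence of selections as $\sum_tq_t^Tx_t-TL(\bar y_T)$. The usual primal–dual argument (see [AD15]) turns (a) into a guarantee on this quantity. By (2), every feasible sequence has welfare at most $\sum_tf_t(p)$ for each $p\in P$. The rule's welfare is exactly $\sum_tf_t(p_t)-\hat R$. Finally, $\mathbf Ef_t(p_t)\ge\min_{p\in P}\mathbf Ef_1(p)$, since $p_t$ is independent of block $t$. The rule's expected welfare is therefore within $6\overline H_N$ of the clairvoyant optimum.

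**Result.** Assume headroom $\theta$. For every rule and every $0\le k\le N$, some distribution of i.i.d. blocks gives
$$
\mathbf E R\ge\frac{\theta^2}{700}\,(N-k+1)\,2^k\rho(2^{-k/2}). \tag{14}
$$
The proof is in appendix C. By (13), this is the bound (b) up to a constant when the market is separable or $m$ is fixed. [ADM24] asks whether a weaker adversary permits better results. For these markets, even an i.i.d. adversary lowers the optimal regret by at most $O(\log\log T)$.

## 4 Lower bound

We now prove (b). The adversary makes the running average of the usage a martingale. We then average its continuation values over time to obtain a smooth approximation of $L$.

### 4.1 Construction

**Adversary.** Each block holds one optional transaction, with demand $y_t\in Y$ and a fixed utility larger than $\max_{p\in P,\,y\in Y}p^Ty$. This transaction is always included, and (9) holds with equality.

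Let $(y_t)$ be a random sequence on a finite filtered probability space, and let $\mu_t$ be the conditional mean of $y_t$ given the past. Every $p\in P$ satisfies $\ell^*(p)-p^T\mu_t\ge-L(\mu_t)$. Thus
$$
V_T\ge U_T:=\sup\ \mathbf E\Big[TL(\bar y_T)-\sum_{t=1}^TL(\mu_t)\Big], \tag{15}
$$
where the supremum is over all such sequences.

**Continuation values.** Call a random vector $d$ *admissible at $(t,z)$* if it takes finitely many values, has mean zero, and satisfies $z+td\in Y$. For $z\in Y$, set $W_T(z)=0$ and
$$
W_{t-1}(z)=\sup_{d\text{ admissible}}\mathbf E\big[t\,(L(z+d)-L(z))+W_t(z+d)\big]. \tag{16}
$$
We claim that $0\le W_t\le U_T$ for $t\ge1$. The first inequality follows by taking every step to be zero.

For the second, play $z$ in the first $t$ blocks. Afterwards play $y_s=\bar y_{s-1}+sd_s$, with $d_s$ nearly optimal in (16). Then $\bar y_s=\bar y_{s-1}+d_s$ and $\mu_s=\bar y_{s-1}$. Summation by parts turns the bracket in (15) into
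$$
\sum_{s>t}s\,\big(L(\bar y_s)-L(\bar y_{s-1})\big),
$$
whose expectation is arbitrarily close to $W_t(z)$.

**Parameters.** Fix $0\le k\le N$, and set
$$
n=2^k,\qquad \Lambda=N-k,\qquad r=\lceil3/\theta\rceil,\qquad h=1/(rn).
$$
Since $\theta\le1/2$, we have $1+r^2\le12.5/\theta^2$. Applying (8) to the smoothing (7) gives
$$
H_k\le12.5\,\theta^{-2}\,n\,\omega(n,h).
$$
It therefore suffices to show that
$$
(\Lambda+1)\,n\,\omega(n,h)\le12\,U_T. \tag{17}
$$
Fix $z_0\in Y_\theta$ and a walk $X_i=z_0+\sum_{t\le i}\varepsilon_tv_t$ as in (5), with $\|v_t\|_\infty\le h$. We must bound $\mathbf EL(X_n)-L(z_0)$.

**Proof when $\Lambda=0$.** Play $y_t=z_0+n\varepsilon_tv_t$ for $t\le n$, and $y_t=X_n$ afterwards. These usages lie in $Y$, and $\bar y_T=X_n$. The value in (15) is $n(\mathbf EL(X_n)-L(z_0))$. Hence $n\,\omega(n,h)\le U_T$.

**Proof when $\Lambda\ge1$.** Fix a possible value $z$ of one of $X_0,\dots,X_{n-1}$, and a vector $v$ with $\|v\|_\infty\le h$. Since $nh\le\theta/3$, the segment $[z-v,z+v]$ lies in $Y_{2nh}$.

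For $j\ge0$, let $\pi_j$ be the distribution that gives mass $(2^j-|i|)/4^j$ to the point $z+i2^{-j}v$, for $|i|<2^j$. The distribution $\pi_0$ is concentrated at $z$. We use two facts. First, by (4), every function $F$ satisfies
$$
\mathbf E_{\pi_j}\,\delta_{2^{-j}v}F=4^{-j}\,\delta_vF(z). \tag{18}
$$
Second, $\pi_j$ is obtained from $\pi_{j-1}$ by adding an independent step equal to $-2^{-j}v$, $0$, or $2^{-j}v$, with probabilities $\frac14,\frac12,\frac14$. This follows by comparing the masses at even and odd $i$.

For $j=0,\dots,\Lambda-1$, let *epoch $j$* consist of the blocks $2^jn<t\le2^{j+1}n$. In this epoch $\|t2^{-j}v\|_\infty\le2nh$. So mean-zero steps with values in $\{0,\pm2^{-j}v\}$ are admissible everywhere on the segment.

In the first block of each epoch $j\ge1$, use the three-point step in (16). The term involving $L$ is nonnegative by convexity, so
$$
\mathbf E_{\pi_{j-1}}W_{t-1}\ge\mathbf E_{\pi_j}W_t.
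$$
Call all other blocks of the epochs *regular*. In a regular block of epoch $j$, use the step $\pm2^{-j}v$ with a fair sign. By (16) and (18),
$$
\mathbf E_{\pi_j}W_{t-1}\ge\mathbf E_{\pi_j}W_t+4^{-j}\,\delta_v(tL+W_t)(z).
$$
Write $c_t=4^{-j}$ for a regular block $t$ of epoch $j$. The inequalities telescope, and $W_{2^N}\ge0$, so
$$
U_T\ge W_n(z)\ge\sum_{t\text{ regular}}c_t\,\delta_v(tL+W_t)(z). \tag{19}
$$

With sums over regular blocks, define
$$
C=\sum_t c_t\,t,\qquad G=L+\frac1C\sum_tc_tW_t.
$$
The function $G$ is defined on $Y$ and does not depend on $z$ or $v$. Inequality (19) says that $\delta_vG(z)\le U_T/C$.

Epoch $j$ has between $2^{j-1}n$ and $2^jn$ regular blocks. Hence $C\ge\Lambda n^2/2$ and $\sum_tc_t\le2n$. The latter gives $0\le G-L\le2nU_T/C$.

Finally, apply the bound on $\delta_vG$ at each of the $n$ steps of the walk:
$$
\mathbf EL(X_n)\le\mathbf EG(X_n)\le G(z_0)+\frac{nU_T}{C}\le L(z_0)+\frac{3nU_T}{C}.
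$$
Thus $\Lambda\,n\,\omega(n,h)\le6U_T$. Since $\Lambda+1\le2\Lambda$, this proves (17), and with it (b). ∎

### 4.2 Discussion

**Rates.** Fix a market with positive headroom in which $P$ is not a single point. By (13), $H_k$ has the order of $2^k\rho(2^{-k/2})$. Parts (a) and (b) then give the following classification.

1. *If $\ell^*$ is affine on a nontrivial segment of $P$, then $V_T=\Theta(\sqrt T)$. Otherwise $V_T=o(\sqrt T)$.* Such a segment exists exactly when $L$ is nondifferentiable somewhere, and then $\rho(h)=\Theta(h)$. Otherwise $\nabla L$ is uniformly continuous near $Y_\theta$, so $\rho(h)=o(h)$.

2. *For $0<a\le1/2$, we have $V_T=O(T^a)$ if and only if $\rho(h)=O(h^{2-2a})$.* Use $k=N$ in (b) for one direction, and sum a geometric series in (a) for the other.

3. *We have $V_T=O(\log T)$ if and only if $\ell^*$ is strongly convex on $P$.* Taking $N=2k$ in (b) shows that logarithmic regret forces $H_k=O(1)$, and (a) gives the converse. This condition says that $\rho(h)=O(h^2)$. That is equivalent to $L$ having a Lipschitz gradient, and hence to strong convexity of $L^*$.

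4. *Always $V_T=\Omega(\log T)$.* The function $L$ is not affine, so $H_0>0$, and we take $k=0$ in (b).

For example, take one resource, an interior target $b^\star$, and a price cap low enough to leave headroom. The loss $(y-b^\star)_+^\gamma$, with $1\le\gamma<2$, has $V_T=\Theta(T^{1-\gamma/2})$. A differentiable loss that vanishes below the target and has second derivative $\log^s(1/(y-b^\star))$ above it, with $s>0$, has $V_T=\Theta(\log^{1+s}T)$.

**The assumptions.** Some dependence on headroom is necessary. With a hard target of zero and $P=[0,M]$, posting $M$ gives no regret, although the modulus is the same as for any other target. We have not optimized the power of $\theta$.

If rules may post prices outside $P$, the bound $\theta^2T\omega(T)/13$ still holds. Use the argument for $\Lambda=0$ with $n=T$ and forced inclusion, starting from a point $z'$ as in (3). Every $p\in\mathbf R^m$ satisfies $\ell^*(p)-p^Tz'\ge-\ell(z')=-L(z')$, which is all that argument needs.

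## 5 Conclusion

For any market with headroom, the modulus of the effective loss determines the optimal regret, up to a constant at most horizons and up to $\log\log T$ at all of them. One horizon-free rule attains these bounds. For separable markets it can be taken to be a secant slope at the average past usage. It remains open to find a finer invariant that gives the regret up to a constant at every horizon, and to attain dimension-free constants efficiently for nonseparable markets.

## A Comparing the two bounds

We prove (c). Its first claim follows by summing $H_k\le\underline H_N/(N-k+1)$ over $k$.

**Proof of the second claim.** If $H_0=0$, then $L$ is affine and all the $H_k$ vanish. Otherwise, replace $H_k$ by $\max_{j\le k}H_j$. This leaves $\underline H_N$ unchanged and does not decrease $\overline H_N$. We may thus assume that the sequence is positive and nondecreasing.

Set $\tau_N=\overline H_N/H_N\in[1,N+1]$. For $k\le N$,
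$$
\tau_N\le\tau_k\,H_k/H_N+(N-k). \tag{20}
$$
So $\phi_N=N+1-\tau_N$ is nondecreasing, with $0\le\phi_N\le N$.

Call $N$ *bad* if $\underline H_N<(\epsilon/4)\overline H_N$. For a bad $N$, let $s=\lfloor\epsilon\tau_N/2\rfloor$ and $k=N-s\ge0$. Then
$$
(s+1)H_k\le\underline H_N<\frac{\epsilon\tau_N}{4}H_N<\frac{s+1}2H_N.
$$
Hence $H_k<H_N/2$, and in particular $s\ge1$. By (20), $\tau_k\ge2\tau_N-2s$. Therefore
$$
\phi_N-\phi_k=s+\tau_k-\tau_N\ge\tau_N-s\ge(2/\epsilon-1)s\ge s/\epsilon.
$$
Cover the bad values below $N_0$ by such intervals $(N-s,N]$, each time starting from the largest uncovered bad value. These intervals are disjoint, so their total length is at most $\epsilon\,\phi_{N_0-1}\le\epsilon N_0$. ∎

## B Two markets with the same modulus

We prove (d). All implied constants in this appendix are absolute.

**Building blocks.** Fix $J\ge1$, and let $N=2\cdot4^J$ and $T=2^N$. Then $J=\Theta(\log\log T)$. For $j=1,\dots,J$, set
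$$
d_j=2^{J+j},\qquad w_j=2^{-(N-d_j)/2}.
$$
The $w_j$ sum to at most $1/4$, so we can place adjacent intervals $I_j$ of these lengths inside $[1/4,3/4]$.

Let $L_j$ be the continuously differentiable function that vanishes to the left of $I_j$, has second derivative $1/d_j$ on $I_j$, and is affine to its right. Each function below defines a market: the loss is its restriction to $Y$, and $P$ is its set of slopes. That market has headroom $1/4$, and its effective loss is the function itself.

Integrating the second derivative shows that $L_j$ has
$$
\rho_j(h)=\Theta\big(h\min\{h,w_j\}/d_j\big).
$$
By (13), its $H_k$ have order $\min\{1,2^{(k-N+d_j)/2}\}/d_j$. So both $\overline H_N$ and $\underline H_N$ are $\Theta(1)$ for each $L_j$.

**The markets.** The first market has $J$ resources and effective loss $\sum_jL_j(z_j)$. The second has one resource and effective loss $\sum_jL_j(z)$.

In both, $\rho$ lies between $\max_j\rho_j$ and $\sum_j\rho_j$. As $j$ increases by one, $h/d_j$ halves and $w_j/d_j$ at least doubles. The sum is therefore within a constant of the maximum. Both markets are separable, so their moduli agree up to a constant by (13). In particular, both have $\overline H_N=\Theta(J)$ and $\underline H_N=\Omega(1)$.

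**Proof.** In the first market, run independent adversaries on the $J$ resources. Their values in (15) add up, and §4.1 shows that each can be made $\Omega(1)$. Together with (a), this gives $V_T=\Theta(J)$.

In the second market, $P$ is the union of the intervals $P_j$ of slopes taken on $I_j$. The effective loss of $(\ell,P_j)$ is $L_j$ plus an affine function. By (a), a rule for $(\ell,P_j)$ has $\hat R=O(1)$ on every usage sequence.

We combine these $J$ rules. On $P$, the cost $c(p)=\ell^*(p)-py$ is continuously differentiable, with $|c'|\le1$ and $c''\ge d_1$ almost everywhere. Hence $e^{-d_1c}$ is concave. For such costs, the exponentially weighted average of $J$ rules has total cost within $(\log J)/d_1\le1$ of the best of them [CBL06, Thm. 3.2].

It follows that $V_T=O(1)$ in the second market. By (b), both $V_T$ and $\underline H_N$ are $\Theta(1)$. ∎

## C Lower bound for independent blocks

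We prove (14) by averaging Le Cam's two-point argument over an interval. Let $n=2^k$ and $a=1/(4\sqrt n)$. Using (3) and compactness, choose $z\in Y_\theta$ and $\|u\|_\infty\le1$ so that $g(s)=L(z+\theta su)$ satisfies $\delta_ag(0)=\rho(\theta a)$.

Use the blocks of §4.1 with $y_t=z+\theta\xi_tu$, where the $\xi_t$ are independent signs of mean $s$. For $p\in P$, define
$$
e(p,s)=\ell^*(p)-p^T(z+\theta su)+g(s)\ge0,
$$
and let $e_t(s)=\mathbf E_s\,e(p_t,s)$. By Jensen's inequality, $\mathbf E_sR\ge\sum_te_t(s)$.

**Proof.** Fix $t$, and let $\eta=1/(4\sqrt{\max\{t,n\}})\le a$ and $|s|\le a$. Since $e(p,\cdot)-g$ is affine and $e(p,s)\ge0$,
$$
e(p,s+\eta)+e(p,s-\eta)\ge2\,\delta_\eta g(s).
$$
The means $s\pm\eta$ lie in $[-1/2,1/2]$. The relative entropy between the corresponding signs is at most their $\chi^2$ divergence, which is at most $16\eta^2/3$. By Pinsker's inequality, the two laws of the first $t-1$ blocks are within total variation distance $1/2$. Therefore
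$$
e_t(s+\eta)+e_t(s-\eta)\ge\delta_\eta g(s). \tag{21}
$$

Let $\nu$ be the measure $g''$, so that $\delta_\eta g(s)=\frac12\int(\eta-|s'-s|)_+\,\nu(ds')$. Then
$$
\int_{-a}^a\delta_\eta g(s)\,ds\ge\frac{\eta^2}4\,\nu([-a,a])\ge\frac{\eta^2}{2a}\,\delta_ag(0).
$$
Integrating (21) over $|s|\le a$ shows that the mean of $e_t$ on $[-2a,2a]$ is at least
$$
\frac{\eta^2}{16a^2}\,\rho(\theta a)=\frac{\min\{1,n/t\}}{16}\,\rho(\theta a).
$$
Finally, $\sum_{t\le T}\min\{1,n/t\}\ge(N-k+1)n/2$, and
$$
\rho(n^{-1/2})\le\lceil4/\theta\rceil^2\rho(\theta a)\le(4.5/\theta)^2\rho(\theta a).
$$
So (14) holds on average over $s\in[-2a,2a]$, and hence for some $s$. ∎
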